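# ASkotch, One Pivot at a Time: A Short Convergence Proof for Large-scale Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASkotch is an accelerated block coordinate method for kernel ridge regression that preconditions each block with a Nyström approximation. Rathore, Frangella, Yang, Dereziński, and Udell showed that it converges linearly at a rate independent of the condition number. Their proof couples each block with a determinantal point process and imports a spectral bound for sparse sketches. We give a short, self-contained proof that needs neither tool. We reveal the block and the sketch one column at a time, so that each column performs one step of Cholesky elimination. A single lemma then controls both sources of randomness. The argument also lowers the blocksize from $k\log^3 n$ to $k\log(2k)$, where $k$ bounds the effective dimension, and removes the slower of the two regimes in the accelerated rate.

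## 1 Introduction

Kernel ridge regression (KRR) is a standard method for fitting nonlinear functions to data. For a positive semidefinite (psd) kernel matrix $K\in\mathbb R^{n\times n}$, targets $y$, and regularization $\lambda>0$, it requires the solution of

$$K_\lambda w_\star=y,\qquad K_\lambda:=K+\lambda I .$$

For large $n$, even one product with $K$ is expensive. The solver ASkotch of Rathore et al. (2026) and its non-accelerated variant Skotch read only $b$ rows of $K$ per iteration. They choose the rows by approximate ridge leverage score (ARLS) sampling, and replace the corresponding diagonal block by a Nyström approximation with damping $\rho\ge\lambda$. The main theorem of that paper, "Convergence of ASkotch," says that both methods converge at a rate depending only on $\lambda/\rho$ and $k/n$, where $k$ is at least twice the effective dimension of $K$.

The existing proof is long. It shows that an ARLS sample contains a sample from a determinantal point process (DPP). This takes concentration of the DPP size, Newton's inequalities, a subdivision of the ground set, and a coupling theorem based on Markov chain mixing. The proof then imports a formula for DPP projections, a Nyström bound for sparse embeddings, and an analysis of accelerated sketch-and-project.

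In this paper, we prove the theorem directly. Beyond textbook linear algebra and probability, we use only Hoeffding's inequality for a scalar hypergeometric variable.

### 1.1 Contributions

1. We give an elementary proof of both parts of the convergence theorem (Theorem 6), including the sparse sketch and the acceleration. It uses no DPPs, matrix concentration inequalities, or subspace embeddings.
2. The proof gives stronger bounds (Table 1), and it applies to explicit acceleration parameters as well as the exact ones.
3. We make explicit one hypothesis that the original proof uses tacitly: the blocksize must scale with the sum of the leverage scores being sampled. Without it, the statement is false (Section 2.2 and Appendix A).

| | Rathore et al. (2026) | This paper |
|---|---|---|
| Blocksize | $\Omega(k\log^3 n)$ | $\Omega(k\log(2k))$ |
| Rate of Skotch | $\frac{1}{32}\frac{\lambda}{\rho}\frac kn$ | $\frac1{10}\frac{\lambda}{\rho}\frac kn$ |
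| Rate of ASkotch | $\frac1{16\sqrt2}\min\Big\{\sqrt{\frac\lambda\rho}\frac kn,\ \frac\lambda\rho\sqrt{\frac kn}\Big\}$ | $\frac1{11}\sqrt{\frac\lambda\rho}\frac kn$ |

*Table 1: Rate $\theta$ means that the expected squared error decays like $(1-\theta)^t$. Both blocksizes are for leverage scores that sum to $O(k)$.*

### 1.2 Our Techniques

**One lemma for sampling and sketching.** Eliminating a vector $\omega$ from a psd matrix $R$ subtracts $R\omega\omega^TR/\omega^TR\omega$. If this removes a multiple of $R^2$ on average, then large eigenvalues disappear geometrically fast (Lemma 3). To study a matrix $M$, we run the elimination on $M(M+\tau I)^{-1}$. Its diagonal holds the ridge leverage scores and its norm is at most one, so no condition number enters. The lemma applies both to sampled coordinates and to the columns of a sparse sketch.

**Splitting the block.** The first half of the block brings the diagonal of the residual down to a multiple of the sampling probabilities. During the second half, the expected residual therefore satisfies $X_{j+1}\preceq X_j-sX_j^2$ for a fixed $s$. Solving this recursion gives the lower bound previously obtained from DPPs (Lemma 4).

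### 1.3 Roadmap

Section 2 specifies the algorithms, and Section 3 discusses earlier work. Section 4 defines the two quantities that govern convergence. Section 5 bounds them, and Section 6 deduces the theorem.

### 1.4 Notation

We write $\preceq$ for the Loewner order, $\|M\|$ for the spectral norm, $M^+$ for the pseudoinverse, and $\|x\|_M^2=x^TMx$. The matrix $I_{\mathcal B}$ consists of the rows of $I$ indexed by $\mathcal B$, and $M_{\mathcal{BB}}=I_{\mathcal B}MI_{\mathcal B}^T$. A best rank-$b$ approximation of $M$ is $\lfloor M\rfloor_b$. For psd $M$ and $\tau>0$, let $M_\tau=M+\tau I$ and

$$f_\tau(M):=M(M+\tau I)^{-1}=I-\tau(M+\tau I)^{-1}.$$

In the Loewner order, $f_\tau(M)$ increases with $M$ and decreases with $\tau$. The ridge leverage scores are $\ell_i^\tau(M)=f_\tau(M)_{ii}$, and the effective dimension is $d^\tau(M)=\operatorname{Tr}f_\tau(M)$.

## 2 Algorithms

### 2.1 Skotch and ASkotch

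Each iteration builds an independent copy of a random matrix $W$.

1. Draw $b$ independent indices from a distribution $p$ on $\{1,\dots,n\}$. Let $\mathcal B$ be the set of distinct indices drawn.
2. Draw a sparse sign embedding $\Omega\in\mathbb R^{|\mathcal B|\times r}$. Its rows are independent, and each has $\zeta$ independent random signs at a uniformly random set of $\zeta$ positions. Form the Nyström approximation $\hat K=K_{\mathcal{BB}}\Omega(\Omega^TK_{\mathcal{BB}}\Omega)^+\Omega^TK_{\mathcal{BB}}$. Rescaling $\Omega$ does not change $\hat K$.
3. With $P=\hat K+\rho I$, set

$$\eta=\frac1{\max\{1,\ \|P^{-1/2}(K_{\mathcal{BB}}+\lambda I)P^{-1/2}\|\}},\qquad W=\eta\,I_{\mathcal B}^TP^{-1}I_{\mathcal B}.$$

Skotch is the iteration $w_{t+1}=w_t-W(K_\lambda w_t-y)$. ASkotch takes parameters $\mu,\nu>0$ and sets $\beta=1-\sqrt{\mu/\nu}$, $\gamma=1/\sqrt{\mu\nu}$, and $\alpha=1/(1+\gamma\nu)$. Starting from $v_0=w_0$, it computes

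$$\begin{aligned}
z_t&=\alpha v_t+(1-\alpha)w_t,\\
w_{t+1}&=z_t-W(K_\lambda z_t-y),\\
v_{t+1}&=\beta v_t+(1-\beta)z_t-\gamma W(K_\lambda z_t-y).
\end{aligned}$$

### 2.2 Hyperparameters

We assume the following, where $C$ is an absolute constant. The value $C=1600$ suffices.

- **(H1)** $\rho\ge\lambda$, $k\ge\max\{1,2d^\lambda(K)\}$, and $\tilde\lambda>0$ satisfies $\tilde d:=d^{\tilde\lambda}(K_\lambda)\ge4k$.
- **(H2)** $p$ is an ARLS distribution: $p_i\propto\lceil n\tilde\ell_i/\tilde\ell\rceil$, where $\tilde\ell_i\ge\ell_i^{\tilde\lambda}(K_\lambda)$ and $\tilde\ell:=\sum_i\tilde\ell_i\le c\tilde d$. The blocksize satisfies $b\ge Cc\,\tilde d\log(2k)$.
- **(H3)** With $d_b:=\max\{1,d^\rho(\lfloor K\rfloor_b)\}$, the sketch satisfies $r\ge Cd_b\log(2d_b)$ and $C\log(2d_b)\le\zeta\le r$.

These are the hypotheses of the original theorem, with three clarifications of its arXiv text.

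*Blocksize.* The original statement asks for $c=O(1)$ and $b=\Omega(k\log^3n)$, with no upper bound on $\tilde d$. Its proof uses $\tilde d=O(k)$ when bounding the marginals of the subdivided DPP, and Appendix A shows that some such restriction is necessary. The original blocksize implies ours whenever $\tilde d=O(k)$, and even when $\tilde d=O(k\log^2n)$.

*Sketch.* We count nonzeros per column of $\Omega^T$, following Dereziński, Musco, and Yang (2025, Definition 2.1), whose bound the original proof invokes. The original sizes involve $\log(d_b/\delta)$ for a small failure probability $\delta$. Condition (H3) needs only constant $\delta$.

*Momentum.* The original pseudocode forms $z_{t+1}$ from $v_t$, while its proof concerns the recursion of Gower et al. (2018), which uses $v_{t+1}$. We treat this as a misprint and analyze the latter recursion.

## 3 Related Work

### 3.1 Sketch-and-Project

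The rate of a sketch-and-project method is governed by an expected projection (Gower and Richtárik, 2015). Mutný et al. (2020) compute it for DPP blocks. Dereziński and Yang (2024) pass to uniform blocks through Hadamard preprocessing and a coupling, which Rathore et al. (2026) extend to ARLS sampling. Garg and Dereziński (2025) use such a bound, with the same $\log^3n$ oversampling, for low-rank approximation. We know of no other proof of the ASkotch theorem.

Lok and Rebrova (2025) analyze an i.i.d. block one index at a time, and show that the iteration complexity improves at least linearly with the blocksize. They remove large eigenvalues by changing the algorithm to use a precomputed set of pivots. The first half of our block plays a similar role, but only in the analysis.

Our second-moment bound follows the argument for regularized projections in Dereziński, Needell, Rebrova, and Yang (2025), as does the original proof. The Lyapunov function in Section 6 is due to Gower et al. (2018). We include both calculations in full.

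### 3.2 Nyström Approximation and Pivoted Cholesky

The technique closest to ours comes from randomly pivoted Cholesky, which samples pivots adaptively from the residual diagonal. Chen et al. (2025) analyze it through a quadratic recursion for the expected residual. Epperly (2026, Theorem 1.4 and Lemma 4.2) obtains spectral-norm bounds from convex trace functions of the residual; see also Fang et al. (2026, Lemma 3.3). Our Lemma 3 is a variant of that trace argument for general test vectors, applied to $f_\tau(M)$ in place of $M$.

The two spectral bounds that we derive from Lemma 3 are known by other methods. For leverage score sampling, see Alaoui and Mahoney (2015) and Musco and Musco (2017). For sparse embeddings, see Dereziński, Musco, and Yang (2025). Our contribution is to derive both, together with the expected-projection bound, from the same elimination step.

## 4 Key Quantities in the Analysis of ASkotch

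Let $H:=\mathbb E W$, which is positive definite because every $p_i$ is positive. Define $\hat\mu$ as the largest number and $\hat\nu$ as the smallest number such that

$$H\succeq\hat\mu K_\lambda^{-1},\qquad \mathbb E[WH^{-1}W]\preceq\hat\nu H. \tag{1}$$

These equal the parameters $\hat\mu,\hat\nu$ of Rathore et al., who express them through the Nyström projector $K_\lambda^{1/2}WK_\lambda^{1/2}$.

**Lemma 1 (One-step analysis).** *We have $WK_\lambda W\preceq W$ and $\rho W^2\preceq W$. For every $x\in\mathbb R^n$,*

$$\mathbb E\|x-WK_\lambda x\|_{K_\lambda}^2\le\|x\|_{K_\lambda}^2-\|K_\lambda x\|_H^2\le(1-\hat\mu)\|x\|_{K_\lambda}^2. \tag{2}$$

*Moreover, $\hat\mu\le1\le\hat\nu$.*

*Proof.* The stepsize ensures $\eta(K_{\mathcal{BB}}+\lambda I)\preceq P$ and $\eta\rho I\preceq P$. Multiplying by $\eta I_{\mathcal B}^TP^{-1}$ on the left and $P^{-1}I_{\mathcal B}$ on the right gives the first two claims. Expanding the square then gives (2), which forces $\hat\mu\le1$. Finally, $\mathbb E[WH^{-1}W]-H=\mathbb E[(W-H)H^{-1}(W-H)]\succeq0$, so $\hat\nu\ge1$. ∎

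## 5 First-Moment Analysis

This section proves one lower bound on $H$, which controls both parameters.

**Theorem 2 (First moment).** *Under (H1)–(H3), with $\sigma=\rho(1+n/k)$,*

$$H\succeq\tfrac18(K+\sigma I)^{-1}.$$

*Consequently, $\hat\mu\ge\dfrac{\lambda k}{10\rho n}$ and $\hat\nu\le\dfrac{12n}{k}$.*

We first prove the elimination lemma, and then apply it to the block and to the sketch.

### 5.1 Elimination with Random Vectors

For psd $M$ and a matrix $\Omega$, the Nyström error is the Schur complement $M/\Omega:=M-M\Omega(\Omega^TM\Omega)^+\Omega^TM$. By least squares,

$$x^T(M/\Omega)x=\min_{u\in\operatorname{range}(\Omega)}\|x-u\|_M^2. \tag{3}$$

Hence $0\preceq M/\Omega\preceq M$ and $(M/\Omega)\Omega=0$. Formula (3) also shows that columns can be eliminated one at a time:

$$M/[\Omega,\omega]=(M/\Omega)/\omega,\qquad R/\omega=R-\frac{R\omega\omega^TR}{\omega^TR\omega}.$$

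If $\omega^TR\omega=0$, then $R\omega=0$ and we read the fraction as zero. We write $\Omega_j$ for the first $j$ columns of $\Omega$.

In the next lemma, the matrices $J_j$ allow for rare exceptions. They are needed only for the sparse sketch.

**Lemma 3 (Elimination).** *Let $M$ be psd, $\tau>0$, and $d\ge d^\tau(M)$. For a random matrix $\Omega$, put $R_j=f_\tau(M)/\Omega_j$. Suppose that for some $s\in(0,1]$ and all $0\le j<m$,*

$$\mathbb E[R_{j+1}\mid\Omega_j]\preceq R_j-sR_j(I-J_j)R_j, \tag{4}$$

*where $J_j$ is psd, is determined by $\Omega_j$, and satisfies $\mathbb EJ_j\preceq\delta I$. Then*

$$\Pr\big(\|M/\Omega_m\|>\tau\big)\le8d\,\big(e^{-sm/4}+4\delta\big).$$

*Proof.* Note that $0\preceq R_{j+1}\preceq R_j\preceq R_0\preceq I$ and $\operatorname{Tr}R_0\le d$. Define

$$\phi(x)=\max\{x-\tfrac14,0\},\qquad \Phi_j=\operatorname{Tr}\big(R_j\phi(R_j)\big).$$

Let $u$ be a unit eigenvector of $R_{j+1}$ with eigenvalue $\xi$. Since $\phi$ is nondecreasing and convex, $\phi(\xi)\le\phi(u^TR_ju)\le u^T\phi(R_j)u$. Multiplying by $\xi$ and summing over an eigenbasis gives $\Phi_{j+1}\le\operatorname{Tr}(R_{j+1}\phi(R_j))$.

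Now apply (4), together with the inequalities $\frac14x\phi(x)\le x^2\phi(x)\le x$ on $[0,1]$:

$$\begin{aligned}
\mathbb E[\Phi_{j+1}\mid\Omega_j]&\le\Phi_j-s\operatorname{Tr}\big(R_j^2\phi(R_j)\big)+s\operatorname{Tr}\big(J_jR_j^2\phi(R_j)\big)\\
&\le(1-s/4)\,\Phi_j+s\operatorname{Tr}(J_jR_0).
\end{aligned}$$

The last term has mean at most $s\delta d$, and $\Phi_0\le d$. Therefore $\mathbb E\Phi_m\le d(e^{-sm/4}+4\delta)$.

It remains to compare $R_m$ with $S:=M/\Omega_m$. For $u\in\operatorname{range}(\Omega_m)$ we have $f_\tau(S)u=0$, so

$$\|x\|^2_{f_\tau(S)}=\|x-u\|^2_{f_\tau(S)}\le\|x-u\|^2_{f_\tau(M)}.$$

Minimizing over $u$ gives $f_\tau(S)\preceq R_m$. Thus $\|S\|>\tau$ implies $\|R_m\|>\frac12$, and hence $\Phi_m>\frac18$. Markov's inequality completes the proof. ∎

### 5.2 Analysis of the Sampled Block

The following lemma replaces the reduction to DPPs.

**Lemma 4 (Expected block inverse).** *Let $A$ be positive definite, $\tau>0$, and $d\ge\max\{1,d^\tau(A)\}$. Suppose $\ell_i^\tau(A)\le Dp_i$ for all $i$, where $D\ge1$, and set $m=\lceil4D\log(16d)\rceil$. If $\mathcal B$ is the set of indices obtained in $b\ge2m$ independent draws from $p$, then*

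$$\mathbb E\big[I_{\mathcal B}^TA_{\mathcal{BB}}^{-1}I_{\mathcal B}\big]\succeq\tfrac12(A+\tau I)^{-1}.$$

*Proof.* Let the columns of $\Omega$ be the $b$ sampled coordinate vectors, in order. If a psd matrix $R$ satisfies $sR_{ii}\le p_i$ for all $i$, then

$$\mathbb E_{i\sim p}[R/e_i]=R-\sum_ip_i\frac{Re_ie_i^TR}{R_{ii}}\preceq R-sR^2. \tag{5}$$

We use this inequality twice. Write $S_j=A/\Omega_j$.

*The first $m$ draws.* Every psd $R\preceq f_\tau(A)$ satisfies (5) with $s=1/D$. Lemma 3, with $J_j=0$, shows that $\|S_m\|\le\tau$ with probability at least $\frac12$.

*The remaining draws.* Condition on any $\Omega_m$ for which $\|S_m\|\le\tau$. Then

$$S_{m+j}\preceq S_m\preceq2\tau f_\tau(S_m)\preceq2\tau f_\tau(A),$$

so (5) applies to every $S_{m+j}$ with $s=1/(2\tau D)$. Let $X_j=\mathbb E[S_{m+j}\mid\Omega_m]$. Since $\mathbb E[S_{m+j}^2\mid\Omega_m]\succeq X_j^2$,

$$X_{j+1}\preceq X_j-sX_j^2\preceq X_j(I+sX_j)^{-1}.$$

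The map $X\mapsto X(I+sX)^{-1}=s^{-1}f_{1/s}(X)$ is monotone and sends $Y^{-1}$ to $(Y+sI)^{-1}$. As $X_0\preceq A$, induction gives $X_j\preceq(A^{-1}+jsI)^{-1}$. Taking $j=b-m\ge2D$, we obtain

$$\mathbb E[S_b\mid\Omega_m]\preceq(A^{-1}+\tau^{-1}I)^{-1}=A-A(A+\tau I)^{-1}A.$$

By definition, $S_b=A-AI_{\mathcal B}^TA_{\mathcal{BB}}^{-1}I_{\mathcal B}A$. Hence $\mathbb E[I_{\mathcal B}^TA_{\mathcal{BB}}^{-1}I_{\mathcal B}\mid\Omega_m]\succeq(A+\tau I)^{-1}$ on an event of probability at least $\frac12$. Off that event, the conditional expectation is still psd. ∎

### 5.3 Analysis of the Nyström Approximation

The sketch only needs to succeed with constant probability.

**Lemma 5 (Sparse sketch).** *Let $M$ be psd and $d\ge\max\{1,d^\rho(M)\}$. If $\Omega$ is a sparse sign embedding with $r\ge Cd\log(2d)$ and $\zeta\ge C\log(2d)$, then $\|M/\Omega\|\le\rho$ with probability at least $\frac12$.*

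*Proof.* We verify (4) with $\tau=\rho$ and $m=\lceil r/2\rceil$. Fix $j<m$, and let $\zeta_i$ be the number of nonzeros of row $i$ outside the first $j$ columns. Given $\Omega_j$, the next column $\omega$ has independent symmetric entries in $\{0,\pm1\}$ with variances $q_i=\zeta_i/(r-j)$.

Let $Q=\operatorname{diag}(q_i)$ and $q=\zeta/r$, and let $J_j$ be the diagonal indicator of the rows with $\zeta_i<\zeta/4$. Then

$$\tfrac q4(I-J_j)\preceq Q\preceq2qI.$$

The count $\zeta-\zeta_i$ is hypergeometric, with $\zeta$ draws and mean at most $\zeta/2$. Such a variable exceeds its mean by $h>0$ with probability at most $e^{-2h^2/\zeta}$ (Hoeffding, 1963). Taking $h=\zeta/4$ gives $\mathbb EJ_j\preceq\delta I$ with $\delta=e^{-\zeta/8}$.

Now condition on $\Omega_j$ and write $R=R_j$, so that $R_{ii}\le1$ and $\operatorname{Tr}(QR)\le2qd$. For any vector $x$, expanding the fourth moments gives

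$$\begin{aligned}
\mathbb E\big[(x^T\omega)^2\,\omega^TR\omega\big]&=\|x\|_Q^2\operatorname{Tr}(QR)+2x^TQRQx+\sum_i(q_i-3q_i^2)x_i^2R_{ii}\\
&\le(1+6qd)\,\|x\|_Q^2,
\end{aligned}$$

where we used $QRQ\preceq\operatorname{Tr}(QR)\,Q$. Take $x=Ra$ for an arbitrary vector $a$. By Cauchy–Schwarz and $\mathbb E(x^T\omega)^2=\|x\|_Q^2$,

$$a^T\,\mathbb E[R-R/\omega]\,a=\mathbb E\frac{(x^T\omega)^2}{\omega^TR\omega}\ge\frac{\|x\|_Q^2}{1+6qd}\ge\frac{q}{4(1+6qd)}\,a^TR(I-J_j)Ra.$$

This is (4) with $1/s=4r/\zeta+24d$.

For $C=1600$, both $\zeta/8$ and $sm/4\ge(32/\zeta+192d/r)^{-1}$ are at least $7\log(2d)$. Since $M/\Omega\preceq M/\Omega_m$, Lemma 3 bounds the failure probability by $40d(2d)^{-7}<\frac12$. ∎

### 5.4 Proof of Theorem 2

*The sketch.* Eigenvalue interlacing gives $d^\rho(K_{\mathcal{BB}})\le d_b$ for every block. By Lemma 5, given $\mathcal B$, we have $\|K_{\mathcal{BB}}-\hat K\|\le\rho$ with probability at least $\frac12$. In that case $K_{\mathcal{BB}}+\lambda I\preceq2P$, so $\eta\ge\frac12$. Thus $\mathbb E[\eta\mid\mathcal B]\ge\frac14$. Since $P\preceq K_{\mathcal{BB}}+\rho I$ always holds,

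$$H\succeq\tfrac14\,\mathbb E\big[I_{\mathcal B}^T(K_{\mathcal{BB}}+\rho I)^{-1}I_{\mathcal B}\big]. \tag{6}$$

*The block.* We apply Lemma 4 to $A=K_\rho$ with $\tau=n\rho/k$. Comparing eigenvalues and using $\rho\ge\lambda$,

$$f_\tau(K_\rho)=f_{n/k}(I+K/\rho)\preceq f_{n/k}(I+K/\lambda)=f_{n\lambda/k}(K_\lambda)\preceq f_\lambda(K)+\tfrac knI.$$

Taking traces gives $d^\tau(K_\rho)\le d^{n\lambda/k}(K_\lambda)\le2k<\tilde d$, and therefore $\tilde\lambda<n\lambda/k$. Taking diagonals then gives

$$\ell_i^\tau(K_\rho)\le\ell_i^{\tilde\lambda}(K_\lambda)\le\tilde\ell_i\le2c\tilde d\,p_i.$$

The last step holds because the weights $\lceil n\tilde\ell_i/\tilde\ell\rceil$ sum to at most $2n$. By (H2), Lemma 4 applies with $d=2k$ and $D=2c\tilde d$. Together with (6), it gives $H\succeq\frac18(K+\sigma I)^{-1}$.

*The parameters.* Note that $n\ge\tilde d\ge4k$. From $K+\sigma I\preceq(\sigma/\lambda)K_\lambda$ we get $\hat\mu\ge\lambda/(8\sigma)\ge\lambda k/(10\rho n)$. By Lemma 1,

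$$WH^{-1}W\preceq8\,WKW+8\sigma W^2\preceq8\Big(1+\frac\sigma\rho\Big)W\preceq\frac{12n}kW.$$

Taking expectations gives $\hat\nu\le12n/k$. ∎

## 6 Convergence of ASkotch

**Theorem 6 (Convergence of ASkotch).** *Assume (H1)–(H3).*

1. *The iterates of Skotch satisfy*
$$\mathbb E\|w_t-w_\star\|_{K_\lambda}^2\le\Big(1-\frac{\lambda}{10\rho}\frac kn\Big)^t\|w_0-w_\star\|_{K_\lambda}^2.$$
2. *Run ASkotch with $(\mu,\nu)=(\hat\mu,\hat\nu)$, or with the explicit values $(\mu,\nu)=\big(\frac{\lambda k}{10\rho n},\frac{12n}k\big)$. Its iterates satisfy*
$$\mathbb E\|w_t-w_\star\|_{K_\lambda}^2\le2\Big(1-\frac1{11}\sqrt{\frac\lambda\rho}\,\frac kn\Big)^t\|w_0-w_\star\|_{K_\lambda}^2.$$

*To reduce the expected squared error by a factor $\epsilon$, Skotch therefore needs $O\big(\frac\rho\lambda\frac nk\log\frac1\epsilon\big)$ iterations, and ASkotch needs $O\big(\sqrt{\frac\rho\lambda}\frac nk\log\frac1\epsilon\big)$.*

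Both bounds imply the original ones in Table 1. The original accelerated bound has a second, slower regime when $\rho/\lambda>n/k$. That regime disappears here because we apply Lemma 4 to $K_\rho$, which avoids losing a factor $\lambda/\rho$ in a comparison with the blocks of $K_\lambda$.

### 6.1 Proof of Theorem 6

Both iterations commute with translation, so we may assume $w_\star=0$ and $y=0$. Item 1 follows by iterating (2) and using Theorem 2.

For item 2, either choice of parameters has $\mu\le\hat\mu$ and $\nu\ge\hat\nu$. Put $\theta=\sqrt{\mu/\nu}\le1$. Then

$$\beta=1-\theta,\qquad\alpha=\frac\theta{1+\theta},\qquad\mu\gamma=\theta,\qquad\mu\gamma^2\nu=1,\qquad\mu H^{-1}\preceq K_\lambda.$$

We show that $\Delta_t=\|w_t\|_{K_\lambda}^2+\mu\|v_t\|_{H^{-1}}^2$ contracts. Condition on the first $t$ iterations and drop the subscript $t$. Let $g=K_\lambda z$ and $u=(1-\theta)v+\theta z$, so that $v_{t+1}=u-\gamma Wg$. By (2) and (1),

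$$\begin{aligned}
\mathbb E\|w_{t+1}\|_{K_\lambda}^2&\le\|z\|_{K_\lambda}^2-\|g\|_H^2,\\
\mu\,\mathbb E\|v_{t+1}\|_{H^{-1}}^2&\le\mu\|u\|_{H^{-1}}^2-2\theta u^Tg+\|g\|_H^2.
\end{aligned}$$

Convexity gives

$$\mu\|u\|_{H^{-1}}^2\le(1-\theta)\mu\|v\|_{H^{-1}}^2+\theta\|z\|_{K_\lambda}^2.$$

From $(1+\theta)z=\theta v+w$ we get $\theta u=z-(1-\theta)w$. Hence

$$-2\theta u^Tg=-2\|z\|_{K_\lambda}^2+2(1-\theta)w^TK_\lambda z\le(1-\theta)\|w\|_{K_\lambda}^2-(1+\theta)\|z\|_{K_\lambda}^2.$$

When we add these four inequalities, the terms in $g$ and $z$ cancel, leaving $\mathbb E\Delta_{t+1}\le(1-\theta)\Delta_t$. Finally, $\Delta_0\le2\|w_0\|_{K_\lambda}^2$, and Theorem 2 gives

$$\theta\ge\frac1{\sqrt{120}}\sqrt{\frac\lambda\rho}\,\frac kn\ge\frac1{11}\sqrt{\frac\lambda\rho}\,\frac kn.\qquad∎$$

## 7 Conclusion

The convergence of ASkotch follows from the average effect of one Cholesky step, applied once to the sampled block and once to its sketch. The only property of ARLS sampling that we used is $\ell_i^{\tilde\lambda}(K_\lambda)\le Dp_i$. Theorem 6 therefore also holds for uniform sampling when $b\ge CD\log(2k)$ with $D=n\max_i\ell_i^{\tilde\lambda}(K_\lambda)$. Lemma 4 applies to any positive definite matrix, so it may shorten other analyses that currently pass through DPPs.

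## Appendix A. Why the Blocksize Must Depend on $\tilde d$

We show that $\tilde d\ge4k$ and $b=\Omega(k\log^3n)$ alone do not give the rate $\lambda k/(32\rho n)$. This example is not used in the proof of Theorem 6.

For large $n$, take

$$K=n^2(e_1+e_2)(e_1+e_2)^T,\qquad\lambda=\rho=\tilde\lambda=1,\qquad k=\lceil\log n\rceil,\qquad b=\Theta(k\log^3n).$$

Then $d^\lambda(K)<1$, and every score $\ell_i^{\tilde\lambda}(K_\lambda)$ lies in $[\frac12,1]$. So (H1) holds, and $\tilde\ell_i=1$ defines an ARLS distribution with $c=2$. This distribution is uniform.

Start from the error $x=w_0-w_\star=e_1-e_2$, for which $K_\lambda x=x$ and $\|x\|_{K_\lambda}^2=2$. By (3), any update supported on $\mathcal B$ lowers the squared error by at most $x_{\mathcal B}^T(K_{\mathcal{BB}}+I)^{-1}x_{\mathcal B}$. This is at most $1/n^2$ unless $\mathcal B$ contains both $1$ and $2$, an event of probability at most $b^2/n^2$. Thus

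$$\mathbb E\|w_1-w_\star\|_{K_\lambda}^2\ge\Big(1-\frac{b^2+1}{n^2}\Big)\|w_0-w_\star\|_{K_\lambda}^2,$$

and $(b^2+1)/n^2=o(k/n)$.
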